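# Yaw Reversal in the PenduMAV: Unstable Zero Dynamics, a Friction Bound, and a Minimum-Phase Redesign

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PenduMAV is a six-input omnidirectional multirotor in which three propellers hang from passive universal joints. Its controller requires stable zero dynamics and has been reported to stabilize every pose. We show that this guarantee fails, and we determine when it can be recovered. The drag torque that yaws the vehicle also deflects the hanging propellers, and the deflection can reverse the yaw response. We study designs with three identical passive units and parallel first joint axes. For spring-compensated parallelogram frames with alternating spins, we find the unstable attitudes in the small-drag limit. They do not depend on friction, and their share of $SO(3)$ approaches one half for short or light links. We then classify the spring-compensated designs with any nonzero drag and any pivot positions satisfying a rank condition. Such a design is minimum phase exactly when its passive propellers co-rotate, its first joint axes are normal to the plane of the passive pivots, and its friction exceeds an explicit threshold.

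## I. Introduction

A Multirotor Aerial Vehicle (MAV) wastes no thrust in hovering when all its propellers point upward. The PenduMAV of Ali, Sablé, Gabellieri and Franchi [1] achieves this at any attitude with six inputs. Two servomotors orient one propeller, and gravity orients the other three.

*Research Problems and Related Work.* The controller of [1] linearizes the dynamics of the main body exactly and leaves the six passive joints as zero dynamics. Its Stabilizability Property therefore requires the vehicle to be minimum phase. Theorem 1 of [1] makes this conditional on a strict upper bound on the thrusts that is proportional to the joint speed. That bound cannot hold when the links are displaced and momentarily at rest, so it does not settle the question. We ask at which attitudes the zero dynamics are stable, and whether some layout makes them stable wherever the controller is defined.

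*State of the Art.* The closest earlier works are [1] and its planar predecessor [2]. The planar model has no drag torque, and the stability of its zero dynamics is examined by simulation. Passive rotor tilting over a restricted range of attitudes appears in [3], [4].

Unstable zeros are familiar in thrust-vectored flight [5], [6]. In [5] they move to infinity as a small coupling vanishes, which justifies neglecting that coupling. The zeros found here stay finite as the drag vanishes. Their mechanism resembles aileron reversal [7], and our friction threshold guards against flutter of the kind caused by follower torques [8]. The argument that turns a zero into a tracking bound is classical [9]. To our knowledge, the results below are new.

*Contributions.* All results concern the model of [1] with identical passive units and parallel first joint axes.

1. **Yaw reversal.** Theorem 1 locates unstable attitudes of the parallelogram frame at small drag, with and without springs. With springs, it gives a sharp lower bound on the pendulum length needed to avoid reversal.
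2. **Classification.** Theorem 2 characterizes the minimum-phase spring-compensated designs at any nonzero drag. The layout of [1] is not among them, whatever its friction. The theorem also supplies a layout that is.
3. **A limit for all controllers.** At a reversed attitude, Corollary 1 bounds the tracking error of the linearized vehicle from below. The bound grows with friction.

**Table I: Nomenclature**

| Symbol | Description |
|---|---|
| $\gamma$ | Upward unit vector in the base frame |
| $a$ | Common first axis of the universal joints |
| $r_j$ | Passive pivot $j$, measured from the active pivot |
| $m,\ c$ | Link mass; distance from its pivot to its center of mass (CoM) |
| $I,\ J$ | Transverse and axial link inertias about the pivot |
| $d$ | Viscous friction coefficient of each passive axis |
| $f,\ f_0$ | Hovering thrust of a passive propeller and of the active one |
| $\sigma_jk,\ -\kappa$ | Their signed drag-to-thrust ratios |
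| $W,\ \ell$ | $W=mgc$ and $\ell=W/f$ |

## II. Class of Designs and Dynamical Model

### A. Mechanical Design

The base has mass $m_b$ and carries passive units $j=1,2,3$ and an active unit $0$. Each thrust acts through its pivot. As in [1], the active link is a point mass $m_0$ at its pivot, steered by velocity-controlled servos. The passive links are axisymmetric, with $I\ge mc^2>0$, $J\ge0$ and $d>0$. The pivots need not be coplanar.

We label the units so that $\sigma=(1,1,1)$, the *co-rotating* case, or $\sigma=(1,1,-1)$, the *mixed* case. The ratio $k\neq0$ may have either sign.

The design is balanced for thrusts $f>mg$ and $f_0>0$. With $p_b$ the base CoM, this means

$$3f+f_0=(m_b+m_0+3m)g,\qquad m_bg\,p_b=(f-mg)\sum_j r_j,\qquad \kappa f_0=kf\sum_j\sigma_j .$$

In particular $\kappa/k>0$. Put $K_j=\kappa+\sigma_jk$ and

$$w=K_1\,r_2\times r_3+K_2\,r_3\times r_1+K_3\,r_1\times r_2 .$$

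We assume the **rank condition** $w\ne0$. It says that, at some attitude, the four upright propellers with locked joints can set the total thrust and the three moments independently.

There are two passive joint designs in [1]. PJD$_1$ is a plain universal joint. PJD$_2$ adds a spring that cancels the hovering drag torque about the first axis. We set $\iota=0$ for PJD$_1$ and $\iota=1$ for PJD$_2$.

### B. Equations of the Zero Dynamics

The zero dynamics [10] are the motions that leave the base at rest. Let link $j$ have joint angles $q_{j1},q_{j2}$, thrust $f_j$ and unit axis $n_j$, so that $n_j\cdot a=\sin q_{j2}$. Its Lagrangian and generalized forces are

$$\begin{gathered}\tfrac12(I\cos^2q_{j2}+J\sin^2q_{j2})\,\dot q_{j1}^2+\tfrac12I\dot q_{j2}^2+W\,n_j\cdot\gamma,\\ \big(\sigma_jk(f_j-\iota f)\sin q_{j2}-d\dot q_{j1},\ \ -d\dot q_{j2}\big).\end{gathered}\tag{1}$$

Let $L_j$ be its angular momentum about its pivot. The unit exerts on the base the force and moment

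$$F_j=f_jn_j-mg\gamma+mc\,\ddot n_j,\qquad T_j=\sigma_jkf_jn_j+W\,n_j\times\gamma-\dot L_j .\tag{2}$$

Force balance fixes the active thrust vector, $F_0=(m_b+m_0)g\gamma-\sum_jF_j$. Its drag torque is $-\kappa F_0$. Moment balance about the active pivot then reads

$$\sum_j\big(r_j\times F_j+T_j+\kappa F_j\big)=m_bg\,p_b\times\gamma+\kappa(m_b+m_0)g\,\gamma .\tag{3}$$

The pose enters only through $\gamma$, which we call the attitude. For PJD$_2$, the state $n_j=\gamma$, $f_j=f$ is an equilibrium without internal forces at every attitude.

**Definition 1.** An attitude is *regular* if the decoupling matrix $D_2$ of [1] is invertible at its equilibrium. A design is *minimum phase* if the regular attitudes are dense and the zero dynamics are exponentially stable at each of them.

Under the controller of [1], the set where the pose error and its derivatives vanish is invariant and carries the zero dynamics. If these are unstable, the closed loop is unstable for all gains. If they and the outer loop are exponentially stable, the closed loop is locally exponentially stable, because its linearization is block triangular.

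## III. Study of the Zeros and of Yaw Reversal

### A. The Zero Polynomial

For $\gamma\ne\pm a$, write $a\cdot\gamma=\sin q$ with $|q|<\pi/2$, and set

$$\nu=\tan q,\qquad e_z=\gamma,\qquad e_x=\frac{a-\gamma\sin q}{\cos q},\qquad e_y=e_z\times e_x .$$

Let $r_j=(x_j,y_j,z_j)$ in this frame. In the Laplace variable $s$, define

$$\begin{gathered}N=f+mcs^2,\qquad E=W+Is^2,\qquad Q=E+ds,\\ P=E+J\nu^2s^2+d(1+\nu^2)s,\qquad u=k\nu/P,\qquad \theta=1-J\nu^2s^2/P,\end{gathered}$$

and

$$v_j=\begin{pmatrix}y_j+\sigma_ju\,(Nz_j-E)\\ -x_j-u\,(\sigma_j\kappa N+kf)\\ \kappa+\sigma_jk\theta-\sigma_juNx_j\end{pmatrix},\qquad \Delta(s,\gamma)=\det(v_1,v_2,v_3).\tag{4}$$

**Proposition 1 (Zero Polynomial).** For PJD$_2$, the following statements hold.

1. An attitude is regular if and only if $\gamma\ne\pm a$ and $\Delta(\infty,\gamma)\ne0$.
2. At a regular attitude, the eigenvalues of the linearized zero dynamics are the roots of the polynomial $\chi=Q^3P^3\Delta$.

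*Proof.* See Appendix A.

### B. Effect of the Drag Torque on Yaw

The last entry of $v_j$ shows the mechanism. A thrust increment $\delta f$ produces a drag torque $\sigma_jk\,\delta f$, which yaws the base. The same torque tilts the link by $\sigma_jk\nu\,\delta f/W$. The tilted thrust acts on the arm $x_j$ and adds the yaw moment $-\sigma_jk\,\delta f\,\nu x_j/\ell$. Both moments are proportional to $k$, so reducing the drag does not change which one dominates.

Consider a parallelogram with alternating spins:

$$r_3=r_1+r_2,\qquad r_1\times r_2\ne0,\qquad \sigma=(1,1,-1).\tag{5}$$

This includes the square frame of [1]. Write $r_3=r_\parallel a+r_\perp$ with $r_\perp\perp a$, and define

$$\mu=3+\frac f{f_0},\qquad \Lambda(\gamma)=\frac{2\nu x_3}{\mu}=\frac2\mu\big(r_\parallel\sin q-\nu^2\,r_\perp\cdot\gamma\big).\tag{6}$$

**Theorem 1 (Yaw Reversal at Small Drag).** Assume (5). Fix all parameters except $k$ and $\kappa=kf/f_0$. For almost every attitude $\gamma$ there is $k_*(\gamma)>0$ such that Statements 1 and 2 hold for $0<|k|<k_*(\gamma)$.

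1. For PJD$_2$, the attitude is regular. The zero dynamics are exponentially stable if $\Lambda<\ell$ and unstable if $\Lambda>\ell$.
2. For PJD$_1$, there is a regular equilibrium within $O(k)$ of $n_j=\gamma$, $f_j=f$. Its zero dynamics are unstable if $\ell/2<\Lambda<\ell$.

Moreover, for PJD$_2$:

3. As $k\to0$, the fraction of unstable attitudes tends to the normalized area of $\{\Lambda>\ell\}$. This area is independent of $d$, is at most $1/2$, and tends to $1/2$ as $\mu\ell/|r_3|\to0$.
4. The set $\{\Lambda>\ell\}$ is empty if and only if $a$ is parallel to $r_3$ and $\ell\ge2|r_3|/\mu$.

*Proof.* See Appendix B.

When the four units have equal masses and equal thrusts, the bound in Statement 4 becomes

$$c\ \ge\ \Big(1+\frac{m_b}{4m}\Big)\frac{|r_3|}{2}.$$

Even with the best joint axis, each pendulum must be longer than half the diagonal $r_3$. It must be much longer if the links are light.

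### C. A Limit for All Controllers

With locked joints, the determinant in (4) would be $w\cdot\gamma$. We call an attitude *reversed* if $\Delta(0,\gamma)$ has the opposite sign. This property does not involve $d$.

**Corollary 1 (Cost of Reversal).** Fix a PJD$_2$ design, apart from $d$, and a reversed attitude. There is $C>0$ such that the following holds for all sufficiently large $d$. Either the linearized vehicle is not stabilizable, or there is a unit pose step $\eta\in\mathbb R^6$ such that every bounded trajectory of the linearized vehicle starting from hover has a pose deviation $Y$ with

$$\int_0^\infty|Y(t)-\eta|^2\,dt\ \ge\ \frac{2d}{C}.$$

*Proof.* See Appendix D.

## IV. Stabilization of the Equilibria

We now allow any pivot positions and any $k\neq0$. Put $\lambda=k/(k+\kappa)\in(0,1)$. For $\tau\ge0$, define

$$\Omega=\frac{W}{I+(1-\lambda/2)J\tau},\qquad \varphi(\tau)=\frac{k^2\tau\,(f-mc\Omega)\big(f-(1-\lambda)mc\Omega\big)-(\lambda J\tau\Omega/2)^2}{(1+\tau)^2\,\Omega}.$$

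**Theorem 2 (Classification of Minimum-Phase Designs).** A PJD$_2$ design in the class of Sec. II-A is minimum phase if and only if

- (a) the three passive propellers co-rotate;
- (b) $a$ is normal to the plane through the three passive pivots;
- (c) $d^2>\varphi(\tau)$ for all $\tau\ge0$.

In addition, the following statements hold.

1. If (a) or (b) fails, then for every $d>0$ there is a nonempty open set of attitudes at which $\chi$ has a positive real root.
2. If (a) and (b) hold, the regular attitudes are those with $a\cdot\gamma\notin\{0,\pm1\}$. Such an attitude has exponentially stable zero dynamics if and only if $d^2>\varphi(\nu^2)$.
3. Condition (c) fails for small $d$. It holds whenever
$$d\ \ge\ |k|f\sqrt{(I/4+J)/W}.\tag{7}$$
For $J=0$, it is equivalent to
$$d>\frac{|k|}2\sqrt{\frac IW\Big(f-\frac{mcW}I\Big)\Big(f-(1-\lambda)\frac{mcW}I\Big)} .$$

*Proof.* See Appendix C.

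In [1] the first axes lie in the plane of the pivots, so (b) fails for every assignment of spins.

Conditions (a)–(c) give a redesign that keeps six inputs, positive thrusts and zero internal force. The active pivot can be placed anywhere. For point-mass links, (7) reads $d\ge\frac12|k|f\sqrt{c/g}$, so the links can be arbitrarily light. The price is that the active propeller must balance the drag of the other three, $\kappa f_0=3kf$. It can do so by carrying half the weight, for example, or by having a larger drag ratio.

**Remark 1.** The redesign is singular on a great circle, and no PJD$_2$ design in the class has a connected set of regular attitudes that is dense. On the circle $a\cdot\gamma=0$ we have $\Delta=w\cdot\gamma$. Hence either that whole circle is singular, or $\Delta(\infty,\cdot)$ takes both signs. In both cases the singular set separates the sphere.

## V. Numerical Results

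We use the nominal values of [1], in SI units:

- masses $m_b=1$, $m=0.479$, $m_0=0.12$;
- link data $c=0.16$, $I=2.18\times10^{-3}+mc^2$, $J=1.17\times10^{-6}$, $d=0.05$;
- geometry $r_1=(0.2,0,0)$, $r_2=(0,0.2,0)$, $r_3=r_1+r_2$, $a=(1,0,0)$.

We take PJD$_2$ with alternating spins and $|k|=0.01$. The thrusts are $f=0.729g$ and $f_0=0.37g$. We choose $\kappa=kf/f_0$, as the balance condition of [1, Prop. 1] requires.

Let roll and pitch both equal $-60^\circ$ in the ZYX convention. Then $\gamma=(\sqrt3/2,-\sqrt3/4,1/4)$ and $\nu=\sqrt3$, with

$$x=(0.1,\,0.15,\,0.25),\qquad y=(0,\,0.1,\,0.1),\qquad z=\sqrt3\,(0.1,\,-0.05,\,0.05).$$

Direct evaluation of (4) gives these rounded values, in units of $10^{-4}\,\mathrm m^3$.

| $k$ | $\Delta(0)$ | $\Delta(7)$ | $\Delta(\infty)$ | $w\cdot\gamma$ |
|---|---|---|---|---|
| $+0.01$ | $+2.2$ | $-1.1$ | $+0.3$ | $-5.0$ |
| $-0.01$ | $-4.9$ | $+2.1$ | $+0.9$ | $+5.0$ |

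For either handedness the attitude is regular and reversed, and $\chi$ has a root in $(0,7)\,\mathrm s^{-1}$. The controller of [1] is therefore unstable there for all gains.

Theorem 1 predicts this, since $\Lambda\approx0.174$ exceeds $\ell\approx0.105$. At roll and pitch $+60^\circ$, which [1] simulates, $\Lambda\approx-0.174$. This agrees with the convergence reported there. A numerical estimate of the area of $\{\Lambda>\ell\}$, not used in any proof, gives about 7% of all attitudes.

For the redesign with the same links and passive thrusts, (7) is met by $d\ge0.005$. This is one tenth of the friction used in [1].

## VI. Conclusion

The stability guarantee of [1] fails on an open set of attitudes, and neither more friction nor less drag removes the failure. Among spring-compensated designs with identical passive units and parallel first axes, only the co-rotating layout with normal axes can be minimum phase. It is so exactly when its friction satisfies condition (c).

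Our stability results are local, and they do not exclude stabilization of reversed attitudes by controllers that give up exact decoupling. The classification remains open for unequal units, for nonparallel axes, and for PJD$_1$.

## Appendix

Below, $x,y,z,\sigma,K$ and $\mathbf 1=(1,1,1)$ are row vectors indexed by $j$, and their products are taken entrywise. The symbol $[A,B,C]$ denotes the determinant with rows $A,B,C$. Expanding along the row $K$ gives

$$w\cdot e_z=[x,y,K]=[y,-x,K],\qquad w\cdot e_y=[z,x,K].\tag{8}$$

### A. Proof of Proposition 1

At equilibrium, the first joint axis is $a=\cos q\,(e_x+\nu e_z)$ and the second is $\pm e_y$. Put $\alpha_j=\cos q\,\delta q_{j1}$ and $\beta_j=\pm\delta q_{j2}$. To first order, the link rotates by $\alpha_j(e_x+\nu e_z)+\beta_je_y$. Hence

$$\delta n_j=-\alpha_je_y+\beta_je_x,\qquad L_j=I\dot\alpha_je_x+I\dot\beta_je_y+J\nu\dot\alpha_je_z .$$

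The potential energy has second-order part $W(\alpha_j^2+\beta_j^2)/2$. Linearizing (1) with $\iota=1$ gives

$$P\alpha_j=\sigma_jk\nu\,\delta f_j,\qquad Q\beta_j=0 .\tag{9}$$

For $\beta_j=0$, equation (2) gives

$$\delta F_j=\delta f_j\,e_z-N\alpha_je_y,\qquad \delta T_j=\sigma_jk\,\delta f_j\,e_z-\big(Ee_x+\sigma_jkf\,e_y+J\nu s^2e_z\big)\alpha_j .$$

Substituting $\alpha_j=\sigma_ju\,\delta f_j$ yields

$$r_j\times\delta F_j+\delta T_j+\kappa\,\delta F_j=v_j\,\delta f_j .$$

Let $M(s)$ be the $9\times9$ polynomial matrix of (9) and the linearization of (3), in the unknowns $(\alpha,\beta,\delta f)$. Eliminating $\beta$ and then $\alpha$ shows that $\det M=Q^3P^3\Delta=\chi$.

*Statement 1 Proof.* The matrix $D_2$ is the Jacobian of the wrench on the fixed base with respect to the four thrusts and two servo angles, after the passive joint accelerations have been eliminated. The map from the active thrust and servo angles to $F_0$ is a local diffeomorphism exactly when $\gamma\ne\pm a$. At $\gamma=\pm a$, the first servo contributes a zero column.

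For $\gamma\neq\pm a$, eliminate $F_0$ as in (3). By Schur complements, $D_2$ is invertible exactly when the nine equations (1), (3) have an invertible Jacobian with respect to the six accelerations and three passive thrusts. Up to a nonzero factor, the determinant of this Jacobian is the coefficient of $s^{12}$ in $\det M$. That coefficient is $I^3(I+J\nu^2)^3\Delta(\infty,\gamma)$.

*Statement 2 Proof.* At a regular attitude, the implicit function theorem reduces (1), (3) to an ordinary differential equation of dimension 12. The characteristic polynomial of its linearization is a nonzero multiple of $\det M$. ∎

### B. Proof of Theorem 1

We rescale the nonlinear equations so that they have a limit at $k=0$. Use $\alpha_j,\beta_j$ as joint coordinates, and put $\alpha_j=kA_j$, $\beta_j=kB_j$.

At $k=0$ we then have $n_j\equiv\gamma$. The six link equations and the vertical component of (3) therefore hold identically, for all thrusts. After division by $k$, these seven equations extend analytically to $k=0$. We leave the two horizontal components of (3) undivided. The limit system is

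$$P(\tfrac{d}{dt})A_j=\sigma_j\nu\,(f_j-\iota f),\qquad Q(\tfrac d{dt})B_j=0,\qquad \sum_j(f_j-f)\,r_j\times\gamma=0,$$

$$\sum_j\Big\{\big(\sigma_j+\tfrac\kappa k\big)(f_j-f)-x_j\big(f_jA_j+mc\ddot A_j\big)-y_j\big(f_jB_j+mc\ddot B_j\big)-J\nu\ddot A_j\Big\}=0 .$$

By (5), $\sum_j\sigma_jx_j=0$. So the limit system has the equilibrium

$$f_j=f,\qquad A_j=\sigma_j(1-\iota)\nu/\ell,\qquad B_j=0 .$$

Linearize there and eliminate $A$ and $B$. The determinant is $Q^3P^3[y,-x,\rho]$, where

$$\rho_j=\sigma_j+\frac\kappa k-\sigma_j(1-\iota)\frac{\nu x_j}{\ell}-\sigma_j\frac{\nu x_jN+J\nu^2s^2}{P}.$$

Since $r_2\times r_3=r_3\times r_1=-r_1\times r_2$, we have

$$[y,-x,\rho]=-\big((r_1\times r_2)\cdot\gamma\big)\sum_j\sigma_j\rho_j .$$

Using $\sum_j\sigma_j=1$ and $\sum_jx_j=2x_3$, the determinant becomes

$$-\mu\big((r_1\times r_2)\cdot\gamma\big)\,Q^3P^2\,p,\qquad p=\Big(1-(1-\iota)\frac\Lambda\ell\Big)P-\frac3\mu J\nu^2s^2-\Lambda N .$$

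Exclude $\gamma=\pm a$ and the attitudes where $(r_1\times r_2)\cdot\gamma$, $p(0)$, $\Lambda-\ell$ or the $s^2$ coefficient of $p$ vanishes. Each of these is an analytic function on the connected set $\mathbb S^2\setminus\{\pm a\}$ and is not identically zero. The excluded set is therefore null.

At any other attitude, the determinant is nonzero at $s=0$. By the implicit function theorem, the equilibrium persists for small $k$ and is analytic in $k$. The determinant also has degree 12. The attitude is thus regular for small $k$, by the Jacobian criterion of Appendix A. The twelve eigenvalues converge to the roots of $Q^3P^2p$, and $P$ and $Q$ are Hurwitz.

*Statement 1 Proof.* For $\iota=1$,

$$p=\big(I+(1-3/\mu)J\nu^2-\Lambda mc\big)s^2+d(1+\nu^2)s+f(\ell-\Lambda).$$

We have $\mu>3$ and $\ell mc=m^2c^2g/f<mc^2\le I$. If $\Lambda<\ell$, all three coefficients are positive and $p$ is Hurwitz. If $\Lambda>\ell$, the linear and constant coefficients have opposite signs, so $p$ has a root with positive real part.

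*Statement 2 Proof.* For $\iota=0$, the linear coefficient is $(1-\Lambda/\ell)\,d(1+\nu^2)$ and the constant coefficient is $f(\ell-2\Lambda)$. They have opposite signs when $\ell/2<\Lambda<\ell$.

*Statement 3 Proof.* The limit follows from Statement 1 by dominated convergence. By (6), $\Lambda$ is odd in $\gamma$ and vanishes only on a null set. Hence $\{\Lambda>0\}$ has normalized area $1/2$. The sets $\{\Lambda>\ell\}$ increase to it as $\mu\ell/|r_3|\to0$, with the directions of $a$ and $r_3$ fixed.

*Statement 4 Proof.* If $r_\perp\ne0$, the last term of (6) is unbounded above near $\gamma=\pm a$. If $r_\perp=0$, then $\sup\Lambda=2|r_3|/\mu$. ∎

### C. Proof of Theorem 2

*1) Statement 1 Proof.* In the co-rotating case,

$$w=(\kappa+k)(r_1\times r_2+r_2\times r_3+r_3\times r_1),$$

so (b) is equivalent to $w\parallel a$. It therefore suffices to treat two cases: $w$ is not parallel to $a$, or the spins are mixed and $w\parallel a$. In each case we find one attitude at which $\Delta(\cdot,\gamma)$ takes both signs on $[0,\infty)$. This property is open in $\gamma$. It yields a positive root of $\chi$, because $P$ and $Q$ are positive on $[0,\infty)$.

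**Case 1: $w$ is not parallel to $a$.** Let $\pm\gamma_0$ be the two unit vectors orthogonal to both $a$ and $w$. At these points $e_x=a$ and $w\cdot e_y\ne0$. For fixed $s\ge0$, expanding (4) and using (8) gives

$$\Delta(s,\gamma)=w\cdot\gamma+k\nu\,\frac{G(s)}{Q(s)}+O(|\gamma-\gamma_0|^2),\qquad G=G_NN+G_EE+G_ff,\tag{10}$$

with the following coefficients, evaluated at $\gamma_0$:

$$G_N=-[\sigma z,x,K]-\kappa[y,\sigma,K]+[y,x,\sigma x],\qquad G_E=[\sigma,x,K],\qquad G_f=-k[y,\mathbf 1,K].$$

The same expansion holds at $-\gamma_0$.

We claim that $G\not\equiv0$ at one of the two points. Suppose otherwise. Passing from $\gamma_0$ to $-\gamma_0$ keeps $x$ and negates $y$ and $z$. It therefore keeps $G_E$ and negates $G_N$ and $G_f$. Adding the two identities gives $G_E=0$. Then $G_NN+G_ff\equiv0$, and its $s^2$ and constant coefficients give $G_N=G_f=0$.

- *Co-rotating spins.* The last two terms of $G_N$ vanish, since each has two proportional rows. So $G_N=-[z,x,K]$.
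- *Mixed spins.* Here $G_E=-2\kappa(x_1-x_2)$ and $G_f=2k^2(y_1-y_2)$, so $x_1=x_2$ and $y_1=y_2$. The last two terms of $G_N$ then have two equal columns and vanish. In the first term, columns 1 and 2 differ only in their top entry, so that determinant does not depend on $\sigma_3z_3$. Again $G_N=-[z,x,K]$.

By (8), in both cases $G_N=-w\cdot e_y\ne0$. This contradiction proves the claim.

Take $\gamma_0$ to be a point where $G\not\equiv0$. The polynomial $G$ is even, whereas $Q$ contains the term $ds$. So $kG/Q$ is not constant, and it takes values $g_1\ne g_2$ at some $s_1,s_2>0$.

The functions $w\cdot\gamma$ and $\nu$ have independent gradients $w$ and $a$ at $\gamma_0$, so they are local coordinates. Move along the ray $w\cdot\gamma=-\nu(g_1+g_2)/2$. Then (10) gives

$$\Delta(s_1,\gamma)\,\Delta(s_2,\gamma)=-\tfrac14(g_1-g_2)^2\nu^2+O(\nu^3),$$

which is negative for small $\nu>0$.

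In this case $\Delta(\infty,\cdot)$ is analytic and equals $w\cdot\gamma\not\equiv0$ on the circle $\nu=0$. The regular attitudes are thus dense, and the open set just found contains regular, unstable attitudes.

**Case 2: mixed spins and $w\parallel a$.** Since $K_1=K_2$,

$$w=(r_1-r_2)\times(K_3r_2-K_1r_3).$$

Hence $r_1-r_2$ is nonzero and orthogonal to $a$. For a unit vector $e\perp a$, put $\gamma=a\sin q-e\cos q$ and let $q\to\pi/2$. Then $e_x\to e$ and $\nu\to+\infty$.

For fixed $s>0$ we have $u\to0$ and $\theta\to d/(Js+d)$, so

$$\Delta(s,\gamma)\to\Big[x,\ y,\ \kappa\mathbf 1+\frac{kd}{Js+d}\,\sigma\Big].$$

This limit does not depend on $e$, and it tends to $w\cdot a\ne0$ as $s\to0^+$. Fix $s_1>0$ so small that the limit has the sign of $w\cdot a$.

At $s=0$, on the other hand, $u=k\nu/W$ is unbounded, and

$$v_j/u\to\sigma_j\big(fz_j-W,\ -fK_j,\ -fx_j\big)^T .$$

In the limit $[z,K,x]=-w\cdot e_y=0$. Therefore

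$$\frac{\Delta(0,\gamma)}{u^3}\to-f^2[fz-W\mathbf 1,\ K,\ x]=f^2Wk\,[\mathbf 1,\sigma,x]=-2f^2Wk\,(r_1-r_2)\cdot e .$$

Choose $e=\pm(r_1-r_2)/|r_1-r_2|$ so that $\Delta(0,\gamma)$ eventually has the sign opposite to $w\cdot a$. Then $\Delta(0,\gamma)\,\Delta(s_1,\gamma)<0$ for $q$ close to $\pi/2$.

*2) Statement 2 Proof.* In the co-rotating case, $v_j=r_j\times F+T$, where

$$F=e_z-uNe_y,\qquad T=\kappa F-uEe_x-kfu\,e_y+k\theta e_z$$

are the same for all $j$. The three vectors $r_j\times F$ are coplanar, and

$$(r_i\times F)\times(r_j\times F)=\big((r_i\times r_j)\cdot F\big)F .$$

Multilinearity of the determinant therefore gives

$$\Delta=\frac{(w\cdot F)(F\cdot T)}{\kappa+k},\qquad F\cdot T=\kappa(1+u^2N^2)+k\theta+kfu^2N .$$

Under (b), $w\cdot e_y=0$ and so $w\cdot F=w\cdot\gamma$. With $\tau=\nu^2$, we obtain the factorization

$$\chi=(w\cdot\gamma)\,Q^3P\,H,\qquad H=P\,(P-\lambda J\tau s^2)+k^2\tau N\big(f+(1-\lambda)mcs^2\big).$$

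The quartic $H=\sum_ih_is^i$ has positive coefficients. By Proposition 1, an attitude $\gamma\ne\pm a$ is regular exactly when $w\cdot\gamma\ne0$, that is, when $a\cdot\gamma\ne0$.

The odd coefficients of $H$ are

$$h_1=2Wd(1+\tau),\qquad h_3=d(1+\tau)\big(2I+(2-\lambda)J\tau\big),$$

so $h_1/h_3=\Omega$. By the Routh–Hurwitz criterion, $H$ is Hurwitz exactly when $h_1h_2h_3>h_1^2h_4+h_0h_3^2$. Dividing by $h_3^2$, this reads

$$H(i\sqrt\Omega)=h_4\Omega^2-h_2\Omega+h_0<0 .$$

At $s=i\sqrt\Omega$, the factors $P$ and $P-\lambda J\tau s^2$ have real parts $-\lambda J\tau\Omega/2$ and $+\lambda J\tau\Omega/2$. Both have imaginary part $d(1+\tau)\sqrt\Omega$. Hence

$$H(i\sqrt\Omega)=(1+\tau)^2\,\Omega\,\big(\varphi(\tau)-d^2\big).$$

This proves Statement 2.

Every $\tau>0$ occurs at a regular attitude, and $\varphi(0)=0$. So, under (a) and (b), the design is minimum phase exactly when (c) holds. If (a) or (b) fails, Statement 1 gives an open set in which every attitude is singular or unstable, and the design is not minimum phase. This proves the equivalence asserted in the theorem.

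*3) Statement 3 Proof.* We have $mc\Omega\le mcW/I\le mg<f$. Both thrust factors in $\varphi$ therefore lie in $(0,f)$. It follows that $\varphi(\tau)>0$ for small $\tau>0$, so (c) fails for small $d$. It also follows that, for $\tau>0$,

$$\varphi(\tau)<\frac{k^2f^2}{W}\,\frac{\tau(I+J\tau)}{(1+\tau)^2}\le\frac{k^2f^2}{W}\Big(\frac I4+J\Big),$$

which gives (7). For $J=0$, $\Omega=W/I$ is constant and $\varphi$ is a constant multiple of $\tau/(1+\tau)^2$. Its maximum is attained at $\tau=1$, which gives the stated threshold. ∎

### D. Proof of Corollary 1

Put $s=C/d$ and let $d\to\infty$ in (4). Then

$$N\to f,\qquad E\to W,\qquad \theta\to1,\qquad u\to\frac{k\nu}{W+C(1+\nu^2)} .$$

Fix $C$ so large that the resulting limit of $\Delta$ has the sign of $w\cdot\gamma$. The value $\Delta(0,\gamma)$ has the opposite sign and does not depend on $d$. For all large $d$, there is thus a root $\zeta\in(0,C/d)$ of $\chi$.

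Write the linearized vehicle as $\dot X=\mathcal AX+\mathcal BU$, $Y=\mathcal CX$, with six inputs and six outputs. A null vector of $M(\zeta)$ gives a nonzero solution proportional to $e^{\zeta t}$ with $Y\equiv0$. The square matrix

$$\begin{pmatrix}\mathcal A-\zeta\,\mathrm{Id}&\mathcal B\\ \mathcal C&0\end{pmatrix}$$

is therefore singular. Let $(\xi^T,\eta^T)$ be a nonzero real left null vector.

If $\eta=0$, then $\zeta$ is an uncontrollable unstable mode and the system is not stabilizable. Otherwise normalize $|\eta|=1$. Along any trajectory,

$$\frac{d}{dt}\big(e^{-\zeta t}\xi^TX\big)=-e^{-\zeta t}\eta^TY .$$

For a bounded trajectory with $X(0)=0$, integration gives $\int_0^\infty e^{-\zeta t}\eta^TY\,dt=0$. Equivalently,

$$\int_0^\infty e^{-\zeta t}\eta^T(\eta-Y)\,dt=\frac1\zeta .$$

The Cauchy–Schwarz inequality now gives $\int_0^\infty|Y-\eta|^2\,dt\ge2/\zeta>2d/C$. ∎
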